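# Power-Delay Tradeoff with a Finite Prediction Window under Arbitrary Mobility and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Predictive schedulers for integrated cellular and Wi-Fi networks plan over a window of $n$ slots, but their known guarantees do not improve with $n$. We determine the worst-case value of an exact prediction window, with no statistical assumption on mobility or channels. The benchmark is any clairvoyant schedule that carries the traffic plus a fraction $\delta$ of each user's peak arrival rate, and never holds more than $d$ slots of any user's peak traffic. For small $\delta$ and $d\ge4$, matching its power with consecutive windows costs an excess backlog of $\Theta\big(d^2/(\delta(d+n))\big)$ slots of peak traffic in the worst case. The constants do not depend on the number of users, the transmission rates or the power model. The upper bound holds on every sample path and for nonconvex action sets. It is attained by a new algorithm that keeps two buffers per user. The lower bound holds even for one user with known statistics. For sliding windows with slot-by-slot decisions, the same law holds up to $n$ of order $d/\delta^2$. Beyond that order, a finite window matches the benchmark in both power and backlog.

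## I. Introduction

An operator of cellular and Wi-Fi networks saves power by holding traffic until a user reaches a hotspot or a better channel. A forecast tells the operator when waiting will pay. The basic design question is how far ahead the forecast must reach.

Yu, Cheung, Huang and Huang [1] studied this question for joint network selection and resource allocation. They proposed a non-predictive algorithm, ENSRA, and a predictive one, P-ENSRA. In their simulations, longer windows gave smaller delays at equal power. Their bounds for P-ENSRA, however, do not contain the window size. They attributed this to the dependence of the gain on the distribution of the randomness, and left the effect of the window open.

We show that the question has a tight distribution-free answer. There are three obstacles. First, the usual Lyapunov analysis compares with a stationary randomized policy, so its bounds involve peak transmission rates and say nothing about a competitor's delay. Second, mobility can have long memory or be non-stationary. Third, network selection is combinatorial, so schedules cannot be averaged.

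The power bound for P-ENSRA refers to the minimum power at a slightly inflated load. We inflate the load in the same way, by a fraction $\delta$ of each user's nominal rate. We then compare both power and backlog with those of an arbitrary clairvoyant schedule. Table I gives the outcome when the nominal rate bounds the arrivals and the clairvoyant backlog is at most $d$ slots of nominal traffic.

**Table I.** Order of the worst-case excess backlog at equal power, in slots of nominal traffic (Theorem 3).

| Window length | Consecutive windows | Sliding window |
|---|---|---|
| $n\lesssim d$ | $d/\delta$ | $d/\delta$ |
| $d\lesssim n\lesssim d/\delta^2$ | $d^2/(\delta n)$ | $d^2/(\delta n)$ |
| $n\gtrsim d/\delta^2$ | $d^2/(\delta n)$ | none |

Our contributions are the following.

- *A guarantee that improves with the window.* The Two-Buffer ENSRA (TB-ENSRA) algorithm competes with every such clairvoyant schedule on every sample path, with no multiplicative loss in power. It needs neither channel statistics nor $d$. The guarantee also covers bursty traffic and unbounded benchmark backlogs.
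- *Matching lower bounds.* For small $\delta$, no policy improves the worst-case order, even if it knows the law of the system. Consecutive and sliding windows separate at $n$ of order $d/\delta^2$.
- *An optimal ratio without prediction.* For $n=1$ and peak-limited traffic, the optimal backlog ratio at equal power is $\Theta(1/\delta)$. The drift-plus-penalty rule of ENSRA can lose a factor $\Omega(1/\delta^2)$.

The classical power-delay laws [2], [3] fix a stationary system and let the delay grow. The closest work on arbitrary sample paths is Neely's universal scheduling [4]. It compares a causal algorithm with a benchmark that balances arrivals and service over fixed intervals, and its additive gap grows with the peak rates and the number of queues. Liang and Modiano [5] also parameterize an adversary by an oracle's peak backlog, and study regret as the horizon grows for a fixed number of users. Andrews and Zhang [6] study stability over adversarial channels. These works give the algorithm no window and do not compare its average backlog with that of the benchmark.

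Sharp lookahead results are known for admission control [7], [8], loss networks [9] and batching [10]. Huang *et al.* [11] study serving predicted traffic before it arrives, which we do not allow. To our knowledge, no tight window law was known for general multi-user power-delay scheduling.

We borrow several ideas. Comparing with a handicapped optimum is resource augmentation [12]. Potentials that measure an algorithm's lag behind its competitor are standard in online scheduling [13]. Our second buffer is related to the place-holder backlog of [14], but it is driven by the sample path rather than by a Lagrange multiplier. Averaging over window alignments appears in [15].

Sections II and III give the model and the problem. Section IV presents and analyzes the algorithm, Section V states the tight law, and Section VI concludes. Proofs are in the Appendix.

## II. System Model

### A. Two-timescale operations

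There are $L$ users and $\tau$ slots $t=0,\dots,\tau-1$, grouped into frames of $T$ slots. In each frame the operator picks one *operation* from a nonempty compact *menu*. An operation specifies rates $r_l(t)\ge0$ and a power $P(t)\in[0,P_{\max}]$ for each slot of the frame. Menus may be nonconvex and may vary arbitrarily, but they do not depend on the operator's past decisions.

In [1], an operation is a network selection for the frame together with subchannel and power allocations for its slots. The menu is determined by the locations and channels. Hence our model contains that of [1], with any Wi-Fi rate and power functions.

### B. Users' traffic model

User $l$ has exogenous arrivals $A_l(t)\ge0$ and backlog
$$Q_l(t+1)=[Q_l(t)+A_l(t)-r_l(t)]^+,\qquad Q_l(0)=0. \tag{1}$$
The queue of [1] takes this form once we subtract its most recent arrivals and shift the arrival index by one.

Each user has a *nominal rate* $\lambda_l>0$, chosen by the operator. We measure bursts above this rate by
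$$U_l(t+1)=[U_l(t)+A_l(t)-\lambda_l]^+,\qquad U_l(0)=0.$$
Traffic is *peak-limited* if $A_l(t)\le\lambda_l$ for all $l$ and $t$. In that case $U_l\equiv0$. For bursty traffic, one can instead take $\lambda_l$ to be twice the mean rate.

### C. Information prediction model

With *consecutive windows*, as in [1], time is divided into $H$ windows of $W$ frames. Each has $n=WT$ slots, so $\tau=Hn$. The operator learns all menus and arrivals of a window at its start. The case $n=1$ is causal scheduling.

With a *sliding window*, we take $T=1$. At slot $t$, the operator knows the menus and arrivals up to slot $t+n-1$.

## III. Problem Formulation

Fix $\delta\in(0,1]$. A *benchmark* is any sequence of operations, possibly chosen with knowledge of the whole future. It has rates $r_l^*(t)$ and power $P^*(t)$, and it carries an additional stream:
$$Z_l(t+1)=[Z_l(t)+A_l(t)+\delta\lambda_l-r_l^*(t)]^+,\qquad Z_l(0)=0. \tag{2}$$
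Write
$$\bar P=\frac1\tau\sum_{t=0}^{\tau-1}P(t),\qquad \bar Q=\frac1\tau\sum_{t=1}^{\tau}\sum_lQ_l(t),$$
and define $\bar P^*$ and $\bar Z$ in the same way.

A *$(d,\delta)$-instance* is a random system with peak-limited traffic, together with a benchmark that satisfies $Z_l(t)\le\lambda_ld$ for all $l$ and $t$. Its *excess backlog* is
$$\lim_{\varepsilon\downarrow0}\ \inf\left\{\frac{\mathbb E\bar Q-\mathbb E\bar Z}{\sum_l\lambda_l}\ :\ \mathbb E\bar P\le\mathbb E\bar P^*+\varepsilon\right\}. \tag{3}$$
The infimum is over all policies with the given window. They may be randomized and may know the law of the system. When $A_l\equiv\lambda_l$, Little's law identifies $\bar Q/\sum_l\lambda_l$ with the average delay.

Let $G_{\rm con}(d,\delta,n)$ and $G_{\rm sli}(d,\delta,n)$ be the suprema of (3) over all $(d,\delta)$-instances, for consecutive and sliding windows respectively. Our goal is to determine both.

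## IV. Network Selection and Resource Allocation with Two Buffers

### A. The TB-ENSRA algorithm

Each user has a virtual *front buffer* $X_l$ and a virtual *back buffer* $Y_l$. Only the front buffer enters the quadratic cost, and the back buffer refills it at a limited rate.

**Algorithm 1: TB-ENSRA**, with parameters $V>0$, $\delta$ and $(\lambda_l)$.

Set $X_l=Y_l=0$ for all $l$. For each window $h=0,\dots,H-1$:

1. For a candidate sequence of operations, let $\hat X_l$ be the result of running (1) through the window from the initial value $X_l$.
2. Execute a sequence that minimizes
$$V\sum_{t=hn}^{hn+n-1}P(t)+\sum_l\sum_{j=1}^nQ_l(hn+j)+\frac4\delta\sum_l\frac{\hat X_l^2}{\lambda_l}. \tag{4}$$
3. Let $M_l=\min\{(Y_l-\hat X_l)/2,\ n\lambda_l\}$, which may be negative. Set $X_l\leftarrow\hat X_l+M_l$ and $Y_l\leftarrow Y_l-M_l$.

The ratio $X_l/\lambda_l$ acts as the price that user $l$ offers for service. A clairvoyant schedule profits by holding traffic just before this price falls. The gap $Y_l-X_l$ records each large fall and closes only gradually. While it closes, it releases enough Lyapunov potential to pay for the clairvoyant's profit.

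Like the window problem of P-ENSRA, problem (4) is combinatorial in general, and we assume that it is solved exactly. It is a convex program when the menus are convex.

### B. Performance analysis of TB-ENSRA

Fix a sample path, a benchmark and a user. Divide the user's rates, arrivals and buffers by $\lambda_l$. Let $x_h,y_h,q_h,z_h,u_h$ be the resulting values of $X,Y,Q,Z,U$ at time $hn$. Let $\hat x_h$ and $m_h$ be the values of $\hat X$ and $M$ in window $h$. Put
$$R_h=y_h-x_h,\qquad k_h=[u_{h+1}-u_h]^+,\qquad \phi(s)=s\min\{s,n\},$$
$$\mathcal Z=\sum_{h=1}^H\phi(z_h),\qquad \mathcal U=\sum_{h=1}^H\phi(u_h)+\frac{u_H^2}{2}.$$
Sums without limits run over $h=0,\dots,H-1$. We also use
$$B=\sum z_{h+1}\min\{z_{h+1},2n+k_h\},\quad D=\sum z_h[z_h-z_{h+1}]^+,\quad E=\sum u_h[z_{h+1}-z_h]^+.$$

The first lemma compares the algorithm with a copy of the benchmark in each window.

**Lemma 1.** *We have $\tau(V\bar P+\bar Q-V\bar P^*-\bar Z)\le\frac8\delta\sum_l\lambda_l\Lambda_l$, where for each user*
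$$\Lambda=\sum x_h(z_{h+1}-z_h)-\frac{y_H^2}2-\sum m_h^2-\frac78n\sum R_h+B+D+\frac{\mathcal Z}8.$$

The first sum is the clairvoyant's profit. The next lemma shows that the negative terms absorb it, up to quantities that do not depend on the algorithm.

**Lemma 2.**
$$\sum x_h(z_{h+1}-z_h)\le\frac{y_H^2}2+\sum m_h^2+\frac34n\sum R_h+8D+E+z_H^2+\mathcal Z+\mathcal U.$$

**Lemma 3.** *We have $D+z_H^2\le2B$, $\ E\le B+4\mathcal U$, and $B\le7\mathcal Z+4\mathcal U$.*

Return to the original units, and define $\psi_l(s)=\min\{s,\ s^2/(n\lambda_l)\}$.

**Theorem 1.** *With consecutive windows, for every sequence of menus and arrivals, every benchmark and every $V>0$, TB-ENSRA achieves*
$$V\bar P+\bar Q\le V\bar P^*+\bar Z+\frac{1200}{\delta}\,\Gamma, \tag{5}$$
*where*
$$\Gamma=\frac1H\sum_{h=1}^H\sum_l\big[\psi_l(Z_l(hn))+\psi_l(U_l(hn))\big]+\sum_l\frac{U_l(\tau)^2}{2\tau\lambda_l}.$$
*In particular, every benchmark that uses no more power than TB-ENSRA satisfies $\bar Q\le\bar Z+1200\,\Gamma/\delta$.*

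For example, suppose that $\mathbb EZ_l(t)^2$ and $\mathbb EU_l(t)^2$ are at most $(\lambda_ld)^2$ for all $l$ and $t$. Then
$$\mathbb E\Gamma\le\left(2\min\Big\{d,\frac{d^2}{WT}\Big\}+\frac{d^2}{2\tau}\right)\sum_l\lambda_l.$$
This bound decreases with $W$ and involves no mixing time or peak transmission rate. We have not optimized the numerical constants.

### C. Sliding windows

Only the benchmark's backlog at window boundaries enters $\Gamma$. A sliding window lets the operator place the boundaries at random.

**Theorem 2.** *Let $T=1$, let the traffic be peak-limited, and suppose that $Z_l(t)\le\lambda_ld$ for all $l$ and $t$. Run TB-ENSRA with parameter $\delta/2$ and a uniformly random window offset. On every sample path, with the expectation taken over the offset,*
$$\mathbb E[V\bar P+\bar Q]\le V\bar P^*+\Big(1-\frac\delta4\Big)\Big(1+\frac{2400}\delta\min\Big\{1,\frac dn\Big\}\Big)\bar Z.$$
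*The coefficient of $\bar Z$ is at most one when $n\ge9600\,d/\delta^2$.*

### D. Comparison between ENSRA and TB-ENSRA

For $n=1$ and peak-limited traffic, Theorem 1 gives $\bar Q\le(1+1200/\delta)\bar Z$ whenever $\bar P^*\le\bar P$. In this case ENSRA minimizes $VP(t)-\sum_l(Q_l(t)+A_l(t))r_l(t)$ in each slot, and it has no guarantee of this order.

**Lemma 4.** *For every $V>0$ and $\delta\in(0,1)$, there is a one-user system with $n=1$ and $A\equiv\lambda=1$, and a benchmark, for which ENSRA has $\bar P>\bar P^*$ and $\bar Q\ge\bar Z/(3\delta^2)$.*

## V. Optimal Dependence on the Window Size

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all $0<\delta\le2^{-10}$ and $d\ge4$.*

*(a) For every $n=WT\ge1$,*
$$c\,\frac{d^2}{\delta(d+n)}\le G_{\rm con}(d,\delta,n)\le C\,\frac{d^2}{\delta(d+n)}.$$

*(b) The same bounds hold for $G_{\rm sli}(d,\delta,n)$ when $n\le2^{-12}d/\delta^2$.*

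*(c) $G_{\rm sli}(d,\delta,n)\le0$ when $n\ge9600\,d/\delta^2$.*

*The upper bounds are attained by TB-ENSRA with a suitably randomized $V$. The lower bounds hold with one user, constant arrivals and arbitrarily long horizons.*

There are thus three scales. In the worst case, prediction begins to reduce the order of the excess at $n\approx d$. It brings the excess down to order $d$ at $n\approx d/\delta$. A sliding window removes the excess at $n\approx d/\delta^2$.

The lower bound diverges as $\delta\downarrow0$ for every fixed window, so the dependence on the additional stream cannot be removed. Taking $n=1$ shows that the ratio in Section IV-D has optimal order.

Two mechanisms give the lower bound. For short windows, the cellular energy per bit follows a random walk. A clairvoyant profits from each downward step, whereas a policy that cannot see the next step profits only from a weak drift. For long windows, transmissions have fixed sizes. An early decision then fixes a parity whose effect lies beyond the window.

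## VI. Conclusion

We determined, up to absolute constants, the worst-case backlog that a finite prediction window costs relative to a clairvoyant schedule with slightly more load. A two-buffer algorithm attains this order for any number of users and any mobility and channel sequence.

Three questions remain. Our algorithm needs exact forecasts, and we do not treat forecast errors. It also needs an exact solution of (4), and we do not bound the loss of greedy solvers. Finally, the upper bounds apply to the rate model of [1], but the lower bounds use linear and on-off power models. The worst case for a prescribed rate formula may be smaller.

## Appendix

In Appendices A–C we drop the index $h$ and use a prime for $h+1$. Let $a$ be the user's normalized arrivals in window $h$. The recursions give
$$a\le n+u'-u,\qquad u'\ge u-n,\qquad \hat x\le x+a,\qquad z'-z\le a+n\le2n+u'-u. \tag{6}$$
Step 3 of the algorithm gives
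$$R'=y-\hat x-2m=[y-\hat x-2n]^+, \tag{7}$$
and $0\le x\le y$ always holds. Recursion (1) is monotone and 1-Lipschitz in its initial value, and Step 3 preserves the sum of the two buffers. Hence $q\le x+y$ by induction.

### A. Proof of Lemma 1

Let $F_j(s)$ be the backlog after $j$ slots of the window, when (1) starts from $s$ and uses the benchmark's rates. Let $F_j^\delta(s)$ be the same quantity for (2). Since $[v]^+-[v']^+\le[v-v']^+$, induction on $j$ gives
$$F_j(s)\le F_j^\delta(s_0)+[s-s_0-\delta j]^+\qquad(s,s_0\ge0). \tag{8}$$

The benchmark's operations are feasible in (4). Compare the algorithm with them, apply (8) with $s=q$ and $s_0=z$, and sum over the windows. This proves the lemma with $\Lambda$ replaced by
$$\Lambda_0=\sum\left(\frac{F_n(x)^2-x^2}2+\frac\delta8\sum_{j=1}^n[q-z-\delta j]^+-\frac{\hat x^2-x^2}2\right).$$
It remains to show $\Lambda_0\le\Lambda$. Put $\underline z=\min\{x,z\}$, $w=x-\underline z$ and $e=[w-\delta n]^+$.

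**Part A: The terminal term.** Let $z^\circ=F_n^\delta(\underline z)$. Then $z^\circ\le z'$, with equality if $w>0$, and $z^\circ\le\underline z+2n+k$. By (8), $F_n(x)\le z^\circ+e$. Since $x=\underline z+w$ and $e\le w$,
$$\frac{F_n(x)^2-x^2}2\le\frac{(z^\circ)^2-\underline z^2}2+w(z'-z)-\frac{w^2-e^2}2.$$
The first term on the right is at most $z'\min\{z',2n+k\}$. Since $0\le x-w\le z$, the second is at most $x(z'-z)+z[z-z']^+$.

**Part B: The holding term.** We have $q-z\le2x+R-z\le2w+z+R$. Therefore
$$\sum_{j=1}^n[q-z-\delta j]^+\le\int_0^n\Big[2w-\frac{\delta s}2\Big]^+ds+\int_0^n\Big[z-\frac{\delta s}2\Big]^+ds+nR.$$
The first integral equals $8\int_0^{n/4}[w-\delta s]^+ds$, which is at most $4(w^2-e^2)/\delta$. The second is at most $\min\{nz,z^2/\delta\}\le\phi(z)/\delta$. After multiplication by $\delta/8$, the holding term is at most
$$\frac{w^2-e^2}2+\frac{\phi(z)}8+\frac{nR}8.$$

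**Part C: The transfer.** By (7), $R'>0$ implies $m=n$. Hence
$$\frac{\hat x^2+y^2}2-\frac{x'^2+y'^2}2=m(y-\hat x)-m^2=m^2+nR'.$$
Summing, and using $x_0=y_0=0$,
$$\sum\frac{\hat x^2-x^2}2\ge\frac{y_H^2}2+\sum m^2+n\sum R.$$
The three parts together give $\Lambda_0\le\Lambda$. ∎

### B. Proof of Lemma 2

Write $x(z'-z)=y(z'-z)+R(z-z')$.

For the first term, summation by parts gives $\sum y(z'-z)=\sum z'm+y_Hz_H$. Since $m\le n$, we have $z'm-m^2\le\phi(z')$. Thus
$$\sum y(z'-z)\le\sum m^2+\mathcal Z+\frac{y_H^2}4+z_H^2. \tag{9}$$

For the second term, let $g=[R+u-8z]^+$. Then $R-8z\le g\le R+u$. Considering the two signs of $z-z'$ separately gives
$$R(z-z')\le g(z-z')+8z[z-z']^++u[z'-z]^+. \tag{10}$$
Convexity of $s\mapsto([s]^+)^2/2$ gives
$$8g(z-z')\le\frac{g'^2-g^2}2+g\,(R+u-R'-u').$$
By (6) and (7), $R'\ge R-a-2n$, so $R'+u'\ge R+u-3n$. The last term above is therefore at most
$$(R+u)\min\{R+u,3n\}\le6nR+6\phi(u),$$
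as one checks separately for $R\ge u$ and $R<u$.

Finally, $g_0=0$ and $g_H^2\le2y_H^2+2u_H^2\le2y_H^2+4\mathcal U$. Summing over the windows,
$$\sum g(z-z')\le\frac{y_H^2}8+\frac34n\sum R+\mathcal U. \tag{11}$$
Inequalities (9)–(11) prove the lemma. ∎

### C. Proof of Lemma 3

Every sequence with $f_0=0$ satisfies
$$\sum[f'^2-f^2]^+=\sum[f^2-f'^2]^++f_H^2. \tag{12}$$
Applying this to $z$ and to $u$, and using (6), gives
$$D+z_H^2\le\sum[z'^2-z^2]^+\le2B,$$
$$\sum u'k\le\sum[u^2-u'^2]^++u_H^2\le2\mathcal U. \tag{13}$$

If $u\le z'$, then $u[z'-z]^+\le z'\min\{z',2n+k\}$. Otherwise,
$$u[z'-z]^+\le u\min\{u,2n+k\}\le2\phi(u)+u'k.$$
With (13), this gives $E\le B+4\mathcal U$.

To bound $B$, let $f=[z-2u]^+$. Since $z'\le2u'+f'$,
$$z'\min\{z',2n+k\}\le2\phi(z')+2u'k+f'\min\{z',k\}.$$
If $f'>0$, then (6) gives $f\ge f'+(u'-u)-2n$. This implies both $k\le2n+[f-f']^+$ and $f'-f\le3n$. The first inequality yields
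$$f'\min\{z',k\}\le2\phi(z')+f'[f-f']^+.$$
The second, together with (12), yields
$$\sum f'[f-f']^+\le\frac12\sum[f^2-f'^2]^+\le\frac12\sum[f'^2-f^2]^+\le\sum f'\min\{f',3n\}\le3\mathcal Z.$$
Adding these bounds and using (13) gives $B\le7\mathcal Z+4\mathcal U$. ∎

### D. Proof of Theorem 1

By Lemmas 1–3,
$$\Lambda\le B+9D+z_H^2+E+\tfrac98\mathcal Z+\mathcal U\le20B+\tfrac98\mathcal Z+5\mathcal U\le150(\mathcal Z+\mathcal U).$$
Since $\lambda_l\phi(s/\lambda_l)=n\psi_l(s)$, we have $\sum_l\lambda_l(\mathcal Z_l+\mathcal U_l)=\tau\Gamma$. Lemma 1 now gives (5). ∎

### E. Proof of Theorem 2

Let $\tilde Z_l$ be the benchmark's backlog when $\delta$ is replaced by $\delta/2$. Put $\rho=(1+\delta/2)/(1+\delta)\le1-\delta/4$. Peak-limited traffic satisfies $A_l+\delta\lambda_l/2\le\rho(A_l+\delta\lambda_l)$. Hence $\tilde Z_l\le\rho Z_l$ by induction.

Prepend a uniformly random number in $\{0,\dots,n-1\}$ of dummy slots, and append enough of them to complete the last window. A dummy slot has no arrivals and empties every queue at zero power. A sliding window provides all the information that TB-ENSRA needs on this padded system.

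Apply Theorem 1 with $\delta/2$ and multiply by the padded horizon. Dummy slots contribute nothing, and each real time $t\in\{1,\dots,\tau\}$ is a window boundary with probability $1/n$. Therefore
$$\tau\,\mathbb E[V\bar P+\bar Q]\le\tau V\bar P^*+\sum_{t=1}^\tau\sum_l\Big(\tilde Z_l(t)+\frac{2400}\delta\psi_l(\tilde Z_l(t))\Big).$$
The result follows from $\psi_l(\tilde Z_l)\le\min\{1,d/n\}\tilde Z_l$ and $\tilde Z_l\le\rho Z_l$. ∎

### F. Proof of Lemma 4

Let $M=J^2$ for a large integer $J$, and repeat the following cycle.

- For $i=1,\dots,M$, one slot offers any rate $r\le2$ at power $(i+1)r/V$.
- For $j=0,\dots,J-1$, one slot offers any rate $r\le J+1$ at power $(M-jJ)r/V$.
- A final slot empties the queue at zero power.

In the first phase ENSRA's weight is $i$, so it idles. In the second its weight is $M-jJ+1$, so it takes the full rate. Per cycle, its energy exceeds $M^2/(2V)$ and its summed backlog exceeds $M^2/2$.

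The benchmark serves $1+\delta$ in each of the first $\lfloor(1-\delta)M\rfloor$ slots and then waits for the final slot. As $J\to\infty$, its energy is asymptotic to $(1+\delta)(1-\delta)^2M^2/(2V)$, and $(1+\delta)(1-\delta)^2<1$. Its summed backlog is asymptotic to $(1+\delta)\delta^2M^2/2$. Both claims follow for large $J$. ∎

### G. Proof of Theorem 3

**Part A: Upper bounds.** Fix an instance. Theorem 1 or Theorem 2 gives a number $K_0$ such that, for every $V>0$,
$$V(\mathbb E\bar P_V-\mathbb E\bar P^*)+\mathbb E\bar Q_V-K_0\le0. \tag{14}$$
Since $\min\{d,d^2/n\}\le2d^2/(d+n)$, we may take
$$K_0=\mathbb E\bar Z+\frac{4800\,d^2}{\delta(d+n)}\sum_l\lambda_l.$$
In case (c) we may take $K_0=\mathbb E\bar Z$.

The closed convex hull of the points $(\mathbb E\bar P_V,\mathbb E\bar Q_V)$ is compact. Suppose that it misses the quadrant $\{(p,q):p\le\mathbb E\bar P^*,\ q\le K_0\}$. Strict separation gives $\alpha_1,\alpha_2\ge0$ such that $\alpha_1(p-\mathbb E\bar P^*)+\alpha_2(q-K_0)>0$ on the hull. By compactness, we can perturb both coefficients to be positive. This contradicts (14) with $V=\alpha_1/\alpha_2$.

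Hence a randomized choice of $V$ comes arbitrarily close to the quadrant. This proves all the upper bounds.

For the lower bounds, take $L=1$ and $A\equiv\lambda=1$. Put $\mu=1+\delta$ and $b=\lfloor d/4\rfloor\ge d/8$. A *Wi-Fi slot* serves at rate $\mu$ with zero power. Frame menus are products of slot menus, so the constructions apply to any $T$.

**Part B: Lower bound when $\delta(d+n)\le2^{-15}d$.** We allow the policy a sliding window, which also covers consecutive windows.

*The system.* Let $\ell=n+b$ and $N=\lfloor b/(16\delta\ell)\rfloor\ge256$. There are $K$ periods of $\ell$ slots, where $K$ is a large multiple of $n$. Period $k$ consists of $n$ Wi-Fi slots, then $b-1$ slots without service, then one cellular slot. The cellular slot offers any rate $r\le2\mu b$ at power $p_kr$.

The prices $p_k$ form a stationary Markov chain on $\{0,\dots,N\}$:

- From an interior state, it moves up or down by one with probability $1/2$ each.
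- From $0$, it moves up with probability $1/2$ and otherwise stays.
- From $N$, it moves down with probability $1/(2N)$ and otherwise stays.

By detailed balance, the stationary law gives mass $1/2$ to $N$ and mass $1/(2N)$ to every other state. Consequently
$$\Pr(p_{k+1}<p_k)=\frac14,\qquad \mathbb E[p_{k+1}-p_k\mid p_k]\ge-\frac1{2N}.$$
Let $\bar p\le N$ be the mean price.

*The benchmark.* It accumulates a batch of $\mu b$ bits in each period. It sends batch $k$ in period $k$, unless $p_{k+1}<p_k$, in which case it waits one period. Its backlog is at most $2\mu b\le d$. Its expected energy per period is at most $\mu b(\bar p-1/4)$.

*Any policy.* Let $r_k$ be the policy's cellular rate in period $k$, and let $w_k$ be its backlog at the end of that period, with $w_0=0$. Then $r_k\ge b-\delta n+w_{k-1}-w_k$, so
$$\sum_{k=1}^Kp_kr_k\ge(b-\delta n)\sum_{k=1}^Kp_k+\sum_{k=1}^{K-1}w_k(p_{k+1}-p_k)-Nw_K.$$
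The policy determines $w_k$ before it sees $p_{k+1}$. Hence $\mathbb E[w_k(p_{k+1}-p_k)]\ge-\mathbb Ew_k/(2N)$. Averaging $w_K\le w_{K-j}+j\ell$ over $j=1,\dots,2N^2$ gives
$$Nw_K\le\frac1{2N}\sum_{k<K}w_k+2N^3\ell.$$
With $\bar w=K^{-1}\sum_{k<K}\mathbb Ew_k$, the expected energy per period is therefore at least
$$(b-\delta n)\bar p-\frac{\bar w}N-\frac{2N^3\ell}K.$$

If $\mathbb E\bar P\le\mathbb E\bar P^*+\varepsilon$, it follows for large $K$ and small $\varepsilon$ that
$$\frac{\bar w}N\ge\frac b4-\delta\ell N-\frac{2N^3\ell}K-\varepsilon\ell\ge\frac b8.$$
At the start of every slot of period $k+1$, the backlog is at least $w_k-\delta n$. Since $\delta n\le b$ and $d\le8b$,
$$\mathbb E\bar Q-\mathbb E\bar Z\ge\frac{Nb}8-9b\ge\frac{Nb}{16}\ge2^{-15}\frac{d^2}{\delta(d+n)}.$$

**Part C: Lower bound when $\delta(d+n)>2^{-15}d$.**

*The system.* Put $\beta=\delta/\mu$, and call $b$ consecutive slots an *epoch*. The system consists of independent periods of a fixed length. Each period contains $M$ consecutive cellular epochs, where $M$ is uniform on $\{M_0,M_0+1\}$. All its other slots are Wi-Fi slots, and at least $b/\beta$ of them follow the cellular epochs.

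A cellular epoch offers service only in its last slot, where the operator either idles or sends a burst. In epoch $1$, the burst carries $\mu b$ bits and costs one unit of energy. In later epochs, it carries $2\mu b$ bits and costs two units.

For a sliding window, take $M_0=\lceil n/b\rceil+1$. For consecutive windows, take $M_0=1$. In that case, add Wi-Fi slots so that epoch $1$ ends at a window boundary and the period length is a multiple of $n$. In both cases the decision in epoch $1$ is independent of $M$, and the period length can be taken to be at most
$$2n+d/\delta\le2^{16}(d+n). \tag{15}$$

*The benchmark.* It sends in the epochs whose index has the parity of $M$. It uses energy $M$, its backlog is at most $2\mu b\le d$, and it is empty after epoch $M$. Its backlog equals $\mu b$ at the end of $\lfloor M/2\rfloor$ epochs and zero at the end of the others.

*Any policy.* Let $s_k$ be the policy's energy in epoch $k$, and let $S=\sum_{k=1}^Ms_k$. Since $S\equiv s_1\pmod 2$ and $s_1$ is independent of $M$,
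$$\mathbb E|M-S|\ge\tfrac12. \tag{16}$$

Emptying the policy's queue at the start of epoch $1$ can only lower its backlog. In units of $\mu b$, the backlog at the end of epoch $k$ is then
$$q_k=[q_{k-1}+1-\beta-s_k]^+,\qquad q_0=0.$$
Let $\mu b^2\Delta$ be the sum of $Q-Z$ over the starts of the period's slots. Cellular epoch $k$ contributes at least $q_{k-1}-\beta/2$ to $\Delta$, minus the benchmark's normalized backlog at its start. The Wi-Fi slots after epoch $M$ contribute at least
$$I=\int_0^{1/\beta}[q_M-\beta s]^+ds.$$

Put $e_k=\min\{q_{k-1},q_k\}$. Then $q_k\ge e_k+(1-\beta)\mathbf 1\{s_k=0\}$, and at least $M-2-S/2$ of the epochs $1,\dots,M-1$ are idle. Hence
$$\Delta\ge\sum_{k=1}^{M-1}e_k+I+\frac{M-S}2-2-2\beta M. \tag{17}$$

We claim that
$$\sum_{k=1}^{M-1}e_k+I\ge\frac{[M-S]^+}{16\beta}. \tag{18}$$
Cut the epochs into runs, ending a run whenever $q_k=0$ or $k=M$. Define the *deficit* of a run as its length minus its energy. The deficits are integers and sum to $M-S$.

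Consider a run of length $\nu$ and deficit $\sigma\ge1$. Its final backlog is $[\sigma-\beta\nu]^+$, so one of two cases holds.

- *The run is the last one and $q_M\ge\sigma/2$.* Integrating over $[0,1/(4\beta)]$ gives $I\ge\sigma/(16\beta)$.
- *We have $\beta\nu\ge\sigma/2$.* For $1\le j<\nu$, the backlog after $j$ epochs of the run is positive and congruent to $-\beta j$ modulo $1$. It is therefore at least $1/2$ whenever $\beta j\in(i,i+\frac12)$ for an integer $i$. At least $\sigma/2$ such intervals lie in $(0,\beta\nu)$. Each contains at least $1/(2\beta)-2\ge1/(4\beta)$ pairs of consecutive points $\beta(j-1),\beta j$. The run thus contributes at least $\sigma/(16\beta)$ to $\sum_ke_k$.

Summing over the runs with positive deficit proves (18).

Now take expectations and average over the periods. The power constraint makes the average of $\mathbb E(M-S)$ nonnegative, up to an error that vanishes with $\varepsilon$. Using $[v]^+=(|v|+v)/2$ and (16)–(18), the average of $\mathbb E\Delta$ is, in the limit $\varepsilon\downarrow0$, at least
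$$\frac1{64\delta}-2-2\delta(M_0+1)\ge\frac1{128\delta}.$$
The last inequality uses $\delta\le2^{-10}$. For a sliding window, it also uses $M_0+1\le8n/d+3$ and $n\le2^{-12}d/\delta^2$.

Multiplying by $\mu b^2$ and dividing by the period length in (15) gives an excess backlog of at least $2^{-29}d^2/(\delta(d+n))$. Together with Parts A and B, this proves the theorem. ∎
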